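\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qu}{\overline{Q}}
\newcommand{\Ql}{\underline{Q}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}

\title{PAC Reinforcement Learning of Efficient Equilibria\\ in General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a probably approximately correct (\textsc{pac}) algorithm that works in every two-player discounted Markov game, along a single trajectory. With $K$ state-action profiles and effective horizon $H$, on all but
\[
\tilde{\mathcal O}\Big(\frac{KH^{7/2}}{\epsilon^{5/2}}+\frac{KH^4}{\epsilon^2}\min\Big\{|S|,\frac{H^2}{\epsilon}\Big\}\Big)
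\]
steps, play is an $\epsilon$-Nash equilibrium that no exact equilibrium improves by more than $\epsilon$ for both players. It is also socially $\epsilon$-optimal if the game has socially optimal equilibria. The players use public coins and disclose their random draws after each move. Delayed Nash Q-learning has the bound $\tilde{\mathcal O}(KH^8/\epsilon^4)$, and needs a global optimum or a saddle point in every stage game. A lower bound shows that our first term is necessary, so the optimal exponent of $1/\epsilon$ is $5/2$.
\end{abstract}

\section{Introduction}

When several agents learn in the same unknown environment, one would like to bound the number of steps on which their play is poor. In a general-sum game, play can be poor in two ways. An agent may profit from deviating, or the agents may settle on an equilibrium that both would trade for another. This paper bounds both kinds of step, with no resets and no assumption on the game. Throughout, $K=|S||A^1||A^2|$ and $H=1/(1-\gamma)$.

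In the \emph{fully cooperative} setting the problem reduces to a Markov decision process (\textsc{mdp}). Delayed Q-learning \cite{strehl} has $\tilde{\mathcal O}(KH^8/\epsilon^4)$ suboptimal steps. Zhang, Zhou and Ji \cite{zzj} reduced this to $\tilde{\mathcal O}(KH^{5.5}/\epsilon^2)$, and for small $\epsilon$ they matched the lower bound $\Omega(KH^3/\epsilon^2)$ of \cite{lh}. In the \emph{fully competitive} setting, episodic self-play with upper and lower value estimates also has rate $\epsilon^{-2}$ \cite{baijin,liu}. In both settings the desired value solves a Bellman equation.

In the \emph{mixed} setting, different equilibria have different values. Zehfroosh and Tanner \cite{zt} introduced Delayed Nash Q-learning. Their main theorem gives each player its Nash value, up to $4\epsilon$, on all but $\tilde{\mathcal O}(KH^8/\epsilon^4)$ steps. Like Nash Q-learning \cite{hu}, it assumes that every stage game met has a global optimum or a saddle point. With resets, Liu et al.\ \cite{liu} learn some equilibrium of an arbitrary game. He and Parker \cite{he} output an approximate equilibrium of nearly the best equilibrium welfare, using resets, a reachability assumption and a sample size quadratic in $|S|$. Brafman and Tennenholtz \cite{bt} proposed that the learning algorithms themselves should be in equilibrium, and studied this for average rewards. For known games, efficient equilibria can be computed by iterating on sets of promised values \cite{aps,mi,zcc,gm}. We know of no earlier bound on the number of steps at which discounted play fails to be an efficient equilibrium.

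Our contribution is such a bound (Theorem~\ref{main}). It is linear in $K$ and at most $\tilde{\mathcal O}(KH^6/\epsilon^3)$ in every regime, and it gives the conclusion of \cite{zt} in all games with a globally optimal or saddle point equilibrium. Theorem~\ref{lower} shows that it is optimal up to logarithms when $\epsilon\le 1/(H|S|^2)$. The exponent exceeds $2$ because an equilibrium can be checked only by trying deviations from it, and such a trial also spoils the earlier steps that anticipate it. Our algorithm limits this damage by announcing its trials in advance.

\section{Technical Preliminaries}\label{pre}

A two-player Markov game $M$ has finite sets $S$ of states and $A^1,A^2$ of actions, and a discount factor $\gamma\in[0,1)$. A \emph{state-action profile} $x=(s,a)$, where $a=(a^1,a^2)$, gives rewards $R(x)=(R^1(x),R^2(x))\in[0,1]^2$ and a next state with law $P_x$. Both $R$ and $P$ are unknown. We write $P_xf$ and $\Var_xf$ for the mean and variance of $f$ under $P_x$. Vectors are ordered componentwise, and $v^0=(v^1+v^2)/2$ for $v\in\mathbb R^2$.

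Let $\mathcal E(s)$ be the set of value vectors of all Nash equilibria of $M$ started at $s$, history-dependent ones included. It is nonempty \cite{fink}. For $i=1,2$ let $\mathrm{val}^i$ be the mixed value of a matrix game in which player $i$ maximizes and the opponent minimizes. Let $\mathrm{val}^0$ be the largest entry. For $j=0,1,2$ the equations
\begin{equation}\label{shapley}
Q^j_*(x)=R^j(x)+\gamma P_xV^j_*,\qquad V^j_*(s)=\mathrm{val}^j\,Q^j_*(s,\cdot)
\end{equation}
define the fixed point of a monotone contraction \cite{shapley}. Player $i$ can guarantee $V^i_*$, and $V^0_*$ is the largest possible average of the two values.

As in \cite{zt}, both players run the same algorithm and observe states, actions and both rewards. We add two features that are standard for repeated games \cite{fm}. The algorithm may toss public coins. Also, after it names two mixed actions, each player draws from its own privately, and the draws are disclosed after the move. A deviating player sees its draw and may play any action, but cannot alter the draw. Let $\E_t$ condition on everything public just before the draws of step $t$. The value of the algorithm's actual future play is $v_t=\E_t\sum_{k\ge0}\gamma^kR(x_{t+k})$.

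\begin{definition}
The game is \emph{aligned} if every $\mathcal E(s)$ contains a vector $v$ with $v^0=V^0_*(s)$. Step $t$ is \emph{$\epsilon$-efficient} if the following hold.
\begin{description}
\item[\itshape stability:] No player, even knowing $M$, can raise its value above $v^i_t+\epsilon$ by deviating from step $t$ on while the opponent continues to run the algorithm.
\item[\itshape Pareto:] No $v\in\mathcal E(s_t)$ has $v^i>v^i_t+\epsilon$ for both $i=1,2$.
\item[\itshape welfare:] If the game is aligned, then $v^0_t\ge V^0_*(s_t)-\epsilon$.
\end{description}
\end{definition}

A stationary Nash equilibrium $\pi_*$ with values $v_*$ is \emph{globally optimal} if it maximizes each player's value at every state. It is a \emph{saddle point} if a deviation by one player never lowers the other's value. The assumption of \cite{zt} concerns the stage games produced by that paper's algorithm, so we compare with its counterpart for the game itself.

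\begin{proposition}\label{recover}
If $\pi_*$ is globally optimal or a saddle point, every $\epsilon$-efficient step satisfies the condition of \cite{zt}, namely $v^i_t\ge v^i_*(s_t)-2\epsilon$ for $i=1,2$.
\end{proposition}
\begin{proof}
At a saddle point, switching to $\pi^i_*$ guarantees $v^i_*(s_t)$, so stability gives the claim. A global optimum makes the game aligned. The two numbers $v^i_*(s_t)-v^i_t$ are then nonnegative and have average at most $\epsilon$.
\end{proof}

Our algorithm uses disclosure only to detect deviations. Its Pareto and welfare guarantees, and the inequality of Proposition~\ref{recover}, therefore hold without it.

Without disclosure, exact stability and the Pareto condition can conflict even in a known game. Take actions $\{0,1\}$ and $\gamma>0$. The first stage pays $(\one\{a^1=a^2\}+2-2a^2)/3$ and $(\one\{a^1\ne a^2\}+2a^1)/3$. The second and last stage pays both players $1/6$ at $(0,0)$ and nothing otherwise. Every equilibrium is fully mixed in the first stage, and it mixes uniformly if its continuations are all undominated. Now let the players continue with $(1,1)$ after $(0,0)$, and with $(0,0)$ otherwise. The equilibrium probabilities of action $1$ become $p^1=\frac{2+\gamma}{4+\gamma}>\frac12$ and $p^2=\frac{2-\gamma}{4-\gamma}<\frac12$. Both values, $(2-p^2)/3+\gamma/6$ and $(1+p^1)/3+\gamma/6$, increase.

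Fix $\epsilon\in(0,H)$, $\delta\in(0,1)$ and a large absolute constant $c$, and set
\begin{gather*}
\kappa=\lceil H^2/\epsilon\rceil,\qquad \eta=H/\kappa,\qquad m=\lceil 2K\kappa/\delta\rceil^{c},\qquad L=10\ln m,\\
T=\lceil H\ln(\mathrm eH/\epsilon)\rceil,\qquad \rho=\sqrt{\epsilon/H},\qquad J=\lceil\log_2(H/\epsilon)\rceil .
\end{gather*}
Then $H\eta\le\epsilon$ and $H\gamma^T\le\epsilon$. The symbols $\lesssim$ and $\tilde{\mathcal O}$ hide an absolute constant times a fixed power of $L$.

\section{Characterization of an Efficient PAC Algorithm}\label{frame}

Consider an algorithm that alternates \emph{regular steps} with exploratory episodes, called \emph{drills}, in the manner of \cite{ks}. It keeps a public \emph{gap function} $g:S\to[0,H]$ that changes only during drills. A drill may start at $s$ only if $g(s)>\epsilon$, and $g(s)$ is its \emph{size}. A \emph{spell} begins at step $1$ or just after a drill, and lasts until the next drill starts. The \emph{empirical game} is built from the first $m$ regular visits to each profile, and is arbitrary at unvisited profiles.

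\begin{definition}
The \emph{eager schedule} starts a drill whenever $g(s_t)>\epsilon$.

The \emph{announced schedule} cuts each spell into blocks of $T$ steps. The current block and the next one are \emph{in view}. Each step of the spell begins as follows.
\begin{enumerate}
\item For each block in view whose coin is untossed, compute its \emph{forecast}. This is the probability that a state with $g>\epsilon$ occurs in what remains of the block, in the empirical game with regular play continuing forever. The current state counts for the current block.
\item If the forecast is at least $\rho$, toss the block's public coin. With probability $\rho$ the coin \emph{arms} the block, with a threshold uniform on $\{2^j\epsilon:0\le j<J\}$.
\item Start a drill if the current block is armed and $g(s_t)$ exceeds its threshold.
\end{enumerate}
Regular play does not depend on these coins.
\end{definition}

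\begin{theorem}\label{framework}
Suppose each regular step has a cost $c_t\ge0$, and $\zeta$ is a stopping time with $\Pr(\zeta<\infty)\le\delta/2$, such that the following hold.
\begin{description}
\item[\itshape accuracy:] Every regular step $t<\zeta$ is $\epsilon_t$-efficient for
\[
\epsilon_t=7\epsilon+\E_t\Big[H\gamma^{\tau-t}+\max_{t\le u<\tau}g(s_u)+\sum_{t\le u<\tau}c_u\Big],
\]
where $\tau$ is the earliest of $t+T$, $\zeta$ and the start of the next drill.
\item[\itshape complexity:] Before $\zeta$, the costs total at most $C$, the drill sizes total at most $\Sigma$, and drills take at most $\Lambda$ steps, where $C,\Sigma\ge H^2$.
\item[\itshape forecast:] Before $\zeta$, every empirical transition law built from $n\ge1$ samples has total variation error at most $\sqrt{|S|L/n}$.
\end{description}
Then with probability at least $1-\delta$ all but $N$ steps are $13\epsilon$-efficient, where
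\begin{align*}
N&\lesssim \Lambda+HC/\epsilon+(H/\epsilon)^2\,\Sigma &&\text{(eager)},\\
N&\lesssim \Lambda+HC/\epsilon+(H/\epsilon)^{3/2}\,\Sigma+K|S|H^4/\epsilon &&\text{(announced, $\epsilon\le1/16$)}.
\end{align*}
\end{theorem}

\begin{proof}
Call a step bad if it is not $13\epsilon$-efficient. Condition on the history up to any time $t_0$. We bound the expected number of bad steps in $(t_0,\zeta)$ by an integer $N'$ of the stated order. This suffices: by Markov's inequality each further batch of $2N'$ bad steps occurs with conditional probability at most $1/2$, so $\lceil\log_2(2/\delta)\rceil$ batches occur with probability at most $\delta/2$.

Sums below run over steps in $(t_0,\zeta)$ and over blocks in view at those steps. They involve only drills that start before $\zeta+2T$. These have total size at most $\Sigma'=\Sigma+2HT\lesssim\Sigma$, so they number at most $\Sigma'/\epsilon$. Drill steps contribute $\Lambda$. For a regular step let $p_t$ be the conditional probability that a drill starts before $t+T$, and let $Y_t=\sum_{t\le u<\tau}c_u+H\one\{\zeta<t+T\}$. Then
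\begin{equation}\label{split}
\epsilon_t\le8\epsilon+Hp_t+\E_t\Big[Y_t+\max_{t\le u<\tau}g(s_u)\Big],\qquad \sum_tY_t\le T(C+H).
\end{equation}
Under the eager schedule the maximum is at most $\epsilon$, and $\E\sum_tp_t\le T\Sigma'/\epsilon$. A bad regular step has $Hp_t+\E_tY_t>\epsilon$, which gives the first bound.

For the announced schedule, note that $\rho\le1/4$. Draw the coins of a spell in advance. Independently draw its \emph{undisturbed path}, on which regular play continues forever in $M$. The actual path follows the undisturbed one until a drill starts. Given the history, the untossed coins remain independent of the undisturbed path.

Call a step of a spell \emph{calm} if no block in view was armed at an earlier step. Call it \emph{foggy} if the laws of undisturbed play in $M$ and in the empirical game, up to the end of the blocks in view, differ by more than $\rho/2$ in total variation.

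\emph{(a) Calm foggy steps.} Let $n_u$ count the earlier regular visits to $x_u$, and put
\[
\beta_u=\min\Big\{1,\sqrt{|S|L/\min\{m,(n_u-2T)_+\}}\Big\},\qquad \alpha=\rho/(8T).
\]
Coupling the two games step by step bounds the total variation by the undisturbed expectation of $\sum_u\beta_u$, a sum of at most $2T$ terms. At a foggy step, $\sum_u(\beta_u-\alpha)_+$ therefore has undisturbed expectation at least $\rho/4$. If the step is also calm, both blocks stay unarmed with probability at least $(1-\rho)^2\ge1/2$, whatever the path. So the actual expectation is at least $\rho/8$. Since $\sqrt{|S|L/m}\le\alpha$, the sum over the whole run satisfies
\[
\sum_u(\beta_u-\alpha)_+\le K(2T+1)+K\sum_{n\le m}\frac{|S|L}{n\alpha}\lesssim\frac{K|S|H}{\rho}.
\]
Each term is used by at most $2T$ steps. The expected number of calm foggy steps is thus $F\lesssim K|S|H^2/\rho^2$.

\emph{(b) Armed blocks.} Suppose a coin is tossed at a calm step that is not foggy. It selects threshold $\epsilon$ with probability $\rho/J$. Independently, the undisturbed path meets $g>\epsilon$ in that block with probability at least $\rho/2$. If both happen, a drill starts while the block is in view. Two blocks are in view when a drill starts, so the expected number of such tosses is at most $4J\Sigma'/(\epsilon\rho^2)$.

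A toss at a step that is not calm belongs to a neighbor of an armed block. At most two relevant blocks were armed by time $t_0$. The expected number $N_a$ of newly armed blocks therefore satisfies
\[
N_a\le\rho\big(2(N_a+2)+2F+4J\Sigma'/(\epsilon\rho^2)\big).
\]
This holds over every finite time range, so we may rearrange it using $2\rho\le1/2$. The expected number of steps with an armed block in view is at most $2T(N_a+2)\lesssim\rho HF+H\Sigma/(\epsilon\rho)$.

\emph{(c) Gaps that are passed over.} Let $G_k$ be the largest gap above $\epsilon$ at a regular step of block $k$, or $0$ if there is none. Let $\tilde G_k\ge G_k$ be the same quantity on the undisturbed path, set to $0$ if the spell ends before block $k$. It is independent of the coin of block $k$. If $\tilde G_k>0$, that coin selects a threshold in $[\tilde G_k/2,\tilde G_k)$ with probability $\rho/J$. The coin is tossed no later than the block's first state with $g>\epsilon$, where the forecast is $1$. So in this case a drill of size at least $\tilde G_k/2$ starts in the block. Allowing for the two blocks in view at $t_0$, we get $\E\sum_kG_k\le2H+2J\Sigma'/\rho$.

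\emph{(d) The remaining steps.} Take a regular step $t$ in block $k$ that is not foggy and has no armed block in view. A drill before $t+T$ must come from a block in view whose coin is untossed. Its forecast is below $\rho$, so its true probability of meeting $g>\epsilon$ is below $3\rho/2$. Hence $p_t\le3\rho^2=3\epsilon/H$, and \eqref{split} gives $\epsilon_t\le12\epsilon+\E_t[Y_t+G_k+G_{k+1}]$. The expected number of bad steps of this kind is at most
\[
\frac{T(C+H)+2T\,\E\sum_kG_k}{\epsilon}\lesssim\frac{HC}{\epsilon}+\frac{H\Sigma}{\epsilon\rho}.
\]
Add (a), (b) and (d), using $H/(\epsilon\rho)=(H/\epsilon)^{3/2}$ and $F+\rho HF\lesssim K|S|H^4/\epsilon$.
\end{proof}

\section{Delayed Menu Q-learning Algorithm}\label{algo}

Algorithm~\ref{alg} keeps a menu of value vectors at each state, and promises the players one of them. Enforcing promises by the threat of punishment follows \cite{aps,mi,zcc}. Regular steps learn which promises can be kept, and drills learn what a deviation would pay. The algorithm has four components.

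\paragraph{Trackers.} A tracker belongs to a profile $x$ and estimates $P_xf$ for a changing function $f$. Its $n$th call supplies $f_n:S\to[0,H]$ and the next state $y_n$. The decision to call and the function $f_n$ are fixed before $y_n$ is drawn. The \emph{dense} tracker returns
\[
\hat f_n=\frac1n\sum_{i\le n}f_n(y_i)-H\sqrt{|S|L/n}.
\]
The \emph{delayed} tracker evaluates a function only on samples drawn after that function was fixed. For $f\ge0$ with empirical mean $\bar f$ and variance $\sigma^2$ on the last $k$ samples, put $\mathrm{low}_k(f)=(\bar f-\sqrt{2\sigma^2L/k}-3HL/k)_+$. Let $r$ be the largest integer with $2^r\le(n+1)/2$, and let $n_\ell=n-2^\ell+1$ and $F_\ell=f_{n_\ell}-f_{n_{\ell+1}}$. With $F_\ell^\pm$ denoting positive and negative parts, the tracker returns
\[
\hat f_n=\mathrm{low}_{2^r}(f_{n_r})+\sum_{0\le\ell<r}\big[\mathrm{low}_{2^\ell}(F_\ell^+)-\mathrm{low}_{2^\ell}(F_\ell^-)\big].
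\]
This is a multiscale form of the variance reduction in \cite{sidford,zzj}.

\paragraph{Tables and drills.} For $j=0,1,2$ there are upper and lower tables, as in \cite{baijin,liu}. Initially $\Qu^j=H$ and $\Ql^j=0$. Put $\Vu^j=\mathrm{val}^j\,\Qu^j$, $\Vl^j=\mathrm{val}^j\,\Ql^j$ and $g(s)=\max_{j,a}(\Qu^j-\Ql^j)(s,a)$.

A drill at $s$ picks a maximizing pair $(j,a)$ and plays $a$. It then continues as long as $\Vu^j-\Vl^j>\epsilon/2$ at the current state. In these later steps, player $j$ uses its maximin action for $\Qu^j$ and the opponent uses its minimax action for $\Ql^j$. If $j=0$, they play a profile maximizing $\Qu^0$. Every drill step calls two delayed trackers belonging to $(j,x)$, on $H-\Vu^j$ and on $\Vl^j$. With outputs $\hat f$ and $\hat f'$ it sets
\[
\Qu^j(x)\gets\min\{\Qu^j(x),R^j(x)+\gamma(H-\hat f)\},\qquad
\Ql^j(x)\gets\max\{\Ql^j(x),R^j(x)+\gamma\hat f'\},
\]
unless the tables would cross. If player $i$ ever departs from its draw, learning stops and the opponent plays its minimax action for $\Qu^i$ forever.

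\paragraph{Menus.} Each profile has a polygon $\mathcal Q(x)$, initially $[0,H]^2$. A \emph{plan} at $s$ consists of mixed actions $\mu^1,\mu^2$ and points $q(a)\in\mathcal Q(s,a)$ such that
\begin{equation}\label{ic}
\sum_{a^{-i}}\mu^{-i}(a^{-i})\,q^i(a^i,a^{-i})\ \ge\ \sum_{a^{-i}}\mu^{-i}(a^{-i})\,\Ql^i(s,b,a^{-i})
\end{equation}
for $i=1,2$, all $a^i$ in the support of $\mu^i$, and all $b\in A^i$. Its \emph{value} is $\bar q=\sum_a\mu^1(a^1)\mu^2(a^2)q(a)$. The algorithm has two phases. Phase~1 presumes that the game is aligned, and its plans must also satisfy $\bar q^{\,0}\ge\Vl^0(s)$.

The \emph{menu} $W(s)$ consists of the points of the grid $\{0,\eta,\dots,H\}^2$ that lie weakly below the value of some plan at $s$. Menus are downward closed in the grid. Within a phase they only shrink, because polygons shrink and lower tables rise.

\paragraph{Targets.} Let $\Theta=\{(k/\kappa,1-k/\kappa):0\le k\le\kappa\}$ and $h_\theta(s)=\max_{w\in W(s)}\theta\cdot w$. The maximizer can jump as the menu shrinks, so we use an average that moves slowly, as in nested convex body chasing \cite{bubeck}. For $|z|\le H/2$ define
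\[
\psi(z)=\max_{y\in\operatorname{conv}W(s)}\min\{y^1-z,\ y^2+z\},\qquad p(z)=(\psi(z)+z,\ \psi(z)-z).
\]
Let $\bar z$ be the mean of the density on $[-H/2,H/2]$ proportional to $\exp(\theta\cdot p(z)/\eta)$. The \emph{target} $\omega_\theta(s)$ is the componentwise positive part of $p(\bar z)$.

Each profile has trackers for $H-h_\theta$, $\omega^1_\theta$ and $\omega^2_\theta$, for all $\theta\in\Theta$. They are dense if $|S|\le\kappa$ and delayed otherwise. Write $H-\hat h_\theta$ and $\hat\omega_\theta$ for their latest outputs, with $\hat\omega_\theta$ clipped to $[0,H]^2$ and initially $0$.

\begin{algorithm}[ht]
\caption{Delayed Menu Q-learning}\label{alg}
\begin{algorithmic}[1]
\State use the announced schedule if $\epsilon|S|\le1/16$, and the eager schedule otherwise
\State start in phase 1, with the promise $w$ a maximal point of the current state's menu
\Loop
\If{the schedule starts a drill}
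\State run it, recompute the menus, and let $w$ be any maximal point of the current state's menu
\Else
\State take a plan at the current state $s$ with $\bar q\ge w$, and draw $a$ from $\mu^1\otimes\mu^2$
\State play $a$, set $x=(s,a)$, and observe $R(x)$ and $s'$
\State choose a law $\nu$ on $\Theta$ minimizing $\max_i\big[q^i(a)-R^i(x)-\gamma\sum_\theta\nu_\theta\hat\omega^i_\theta\big]$ \label{mix}
\State publicly draw $\theta\sim\nu$, and then $w\in W(s')$ from a law with mean at least $\omega_\theta(s')$ \label{draw}
\If{fewer than $m$ calls at $x$ have used the current menus} \label{skip}
\State call the trackers of $x$, for all $\theta\in\Theta$
\State intersect $\mathcal Q(x)$ with $\{q:\theta\cdot q\le\theta\cdot R(x)+\gamma\hat h_\theta+\eta\ \ \forall\theta\in\Theta\}$, and recompute $W(s)$
\EndIf
\State while $w\notin W(s')$, set $w\gets(w-(\eta,\eta))_+$; then raise $w$ to a maximal point of $W(s')$ \label{repair}
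\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

As soon as a menu becomes empty in phase~1, phase~2 begins. The polygons and their trackers are reset, the tables are kept, and a maximal promise is chosen afresh. If a failed estimate makes an instruction impossible, the players use a fixed default action.

\section{PAC Properties of Delayed Menu Q-learning}\label{props}

The following lemmas verify the conditions of Theorem~\ref{framework}. The first controls the trackers.

\begin{lemma}\label{track}
With probability at least $1-\delta/8$, the following hold for all trackers and all $n\le m^2$. If $f_1\le\dots\le f_n$, then $\hat f_n\le P_xf_n$. The error $e_n=|\hat f_n-P_xf_n|$ satisfies $e_n\lesssim H\sqrt{|S|/n}$ for a dense tracker. For a delayed tracker,
\[
e_n\lesssim\sqrt{\frac{\Var_xf_n}{n}}+\frac Hn+\sqrt{Hd_n},\qquad d_n=\sum_{n/2\le i<n}\frac{P_x|f_{i+1}-f_i|}{n-i}.
\]
\end{lemma}
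\begin{proof}See Appendix~\ref{Atrack}.\end{proof}

Call the run \emph{sound} as long as every tracker output has satisfied these conclusions. Soundness makes the tables valid and keeps the equilibria on the menus.

\begin{lemma}\label{opt}
While the run is sound, for $j=0,1,2$,
\begin{equation}\label{super}
\Qu^j\ge R^j+\gamma P\Vu^j,\qquad \Ql^j\le R^j+\gamma P\Vl^j,\qquad \Ql^j\le Q^j_*\le\Qu^j .
\end{equation}
In phase~2, $W(s)$ contains every $v\in\mathcal E(s)$ rounded down to the grid. In an aligned game, phase~1 does not end.
\end{lemma}
\begin{proof}See Appendix~\ref{Aopt}.\end{proof}

The drills have bounded total size and length.

\begin{lemma}\label{drill}
With probability at least $1-\delta/8$, while the run is sound, the drill sizes total $\tilde{\mathcal O}(KH^2(1+1/\epsilon))$ and the drills take $\tilde{\mathcal O}(KH^3(1+1/\epsilon)/\epsilon)$ steps.
\end{lemma}
\begin{proof}See Appendix~\ref{Adrill}.\end{proof}

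The targets are nearly optimal and travel a short distance.

\begin{lemma}\label{target}
The target $\omega_\theta(s)$ lies weakly below a point of $\operatorname{conv}W(s)$, and $\theta\cdot\omega_\theta(s)\ge h_\theta(s)-\eta$. Along any decreasing sequence of nonempty menus at $s$, with primes marking the next menu,
\[
\sum\max_{\theta}\max\big\{|h_\theta-h'_\theta|,\ \|\omega_\theta-\omega'_\theta\|_\infty\big\}\le10H\kappa .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{Atarget}.\end{proof}

It follows that promises are kept, up to a bounded total cost.

\begin{lemma}\label{promise}
There are costs $c_t\in[0,3H]$ such that every regular step that begins with the run sound satisfies
\begin{equation}\label{keep}
q^i(a_t)\le R^i(x_t)+\E_t\big[\gamma w^i_{t+1}+6\eta+c_t\ \big|\ a_t\big],\qquad i=1,2,
\end{equation}
where $w_{t+1}$ is the promise at the end of the step. The costs of these steps total $\tilde{\mathcal O}(KH\kappa\min\{|S|,\kappa\})$.
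\end{lemma}
\begin{proof}See Appendix~\ref{Apromise}.\end{proof}

\begin{theorem}\label{main}
Let $M$ be any two-player Markov game, $\epsilon\in(0,H)$ and $\delta\in(0,1)$. If both players run Algorithm~\ref{alg} with accuracy parameter $\epsilon/13$, then with probability at least $1-\delta$ all but
\begin{equation}\label{bound}
\tilde{\mathcal O}\left(\frac{|S||A^1||A^2|}{\epsilon^{5/2}(1-\gamma)^{7/2}}+\frac{|S||A^1||A^2|}{\epsilon^2(1-\gamma)^4}\min\Big\{|S|,\frac1{\epsilon(1-\gamma)^2}\Big\}\right)
\end{equation}
steps are $\epsilon$-efficient.
\end{theorem}

\begin{proof}
We use accuracy parameter $\epsilon$, apply Theorem~\ref{framework}, and rescale at the end. Let $\zeta$ be the first step at whose start soundness, a bound of Lemma~\ref{drill}, or the forecast condition has failed. The forecast condition fails with probability at most $Km\mathrm e^{-L}$, by the first paragraph of Appendix~\ref{Atrack}. Appendices~\ref{Adrill} and~\ref{Apromise} show that no tracker exceeds $m^2$ calls before $\zeta$. Hence $\Pr(\zeta<\infty)\le\delta/2$.

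To establish \emph{accuracy}, fix a regular step $t<\zeta$ and its time $\tau$. For $t\le u<\tau$ put
\[
Z_u=6\epsilon+H\gamma^{\tau-u}+\sum_{u\le k<\tau}c_k,
\]
so that $\gamma^{u-t}Z_u\le Z_t$. At each step the promise is at most the value of the plan. Iterating \eqref{keep} up to $\tau$, and using $w_\tau^i\le H$ and $H\eta\le\epsilon$, gives
\begin{equation}\label{tele}
\E_u\Big[\sum_{k\ge u}\gamma^{k-u}R^i(x_k)\ \Big|\ a_u\Big]\ge q^i(a_u)-\E_u[Z_u\mid a_u].
\end{equation}
In particular $v^i_t\ge w^i_t-\E_tZ_t$.

For stability, couple any deviation of player $i$ with compliant play up to the first step $u$ at which its action differs from its draw. The event $u\ge\tau$ contributes at most $H\gamma^{\tau-t}\le Z_t$ to the gain. Suppose $u<\tau$, and the player draws $a^i$ but plays $b$. By \eqref{super}, the punishment holds it to at most $\Vu^i$ from the next state on. Its value from $u$ is therefore at most
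\[
\sum_{a^{-i}}\mu^{-i}(a^{-i})\,\Qu^i(s_u,b,a^{-i})\ \le\ \sum_{a^{-i}}\mu^{-i}(a^{-i})\,q^i(a^i,a^{-i})+g(s_u),
\]
by \eqref{ic}. Compare this with \eqref{tele}, averaged over $a^{-i}$. The total expected gain is at most $\E_t[Z_t+\max_{t\le u<\tau}g(s_u)]\le\epsilon_t$.

In phase~1, the plan's value rounded down belongs to $W(s_t)$ and dominates $w_t$. By maximality it equals $w_t$. So $w^0_t\ge\Vl^0(s_t)-\eta\ge V^0_*(s_t)-g(s_t)-\eta$, and $v^0_t\ge V^0_*(s_t)-\epsilon_t$. This gives the welfare condition, and also the Pareto condition because every $v\in\mathcal E(s_t)$ has $v^0\le V^0_*(s_t)$.

In phase~2 the game is not aligned, by Lemma~\ref{opt}. Any $v\in\mathcal E(s_t)$ rounds down to a point of $W(s_t)$. As $w_t$ is maximal, $w^i_t\ge v^i-\eta$ for some $i$, and so $v^i_t\ge v^i-\epsilon_t$. This proves accuracy.

For \emph{complexity}, the last step before $\zeta$ adds only $\mathcal O(H)$ to each total. Lemmas~\ref{drill} and~\ref{promise} give
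\[
\Sigma\lesssim KH^2(1+1/\epsilon),\qquad \Lambda+\frac{HC}{\epsilon}\lesssim N_0:=\frac{KH^4}{\epsilon^2}\min\{|S|,\kappa\}.
\]
If $\epsilon|S|>1/16$, the eager schedule adds $(H/\epsilon)^2\Sigma\lesssim N_0$, because $1+1/\epsilon\le17\min\{|S|,\kappa\}$. Otherwise $\epsilon\le1/16$ and $|S|\le\kappa$. The announced schedule then adds $(H/\epsilon)^{3/2}\Sigma\lesssim KH^{7/2}/\epsilon^{5/2}$ and $K|S|H^4/\epsilon\le N_0$. Both cases give \eqref{bound}.
\end{proof}

\section{Lower Bound}\label{lb}

This section shows that the first term of \eqref{bound} is necessary for every algorithm in the protocol of Section~\ref{pre}.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $\gamma\ge1/2$, $\epsilon\le c_0H$, $n\ge1$ and $A\ge B\ge2$. Consider aligned games with $|S|=n+5$, $|A^1|=A+B$ and $|A^2|=B$. Suppose that in each of them, with probability at least $15/16$, an algorithm has at most $N$ steps that are not $\epsilon$-efficient. Then
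\[
N\ge c_0\,\frac{KH^{7/2}}{\epsilon^{5/2}\ln(H/\epsilon)} .
\]
\end{theorem}

\begin{proof}
Put $\xi=2^{12}\epsilon/H$ and $\lambda=\min\{1,\ln(1/\rho)/H\}$. For small $c_0$ we have $\xi\le2^{-7}$ and $1/\lambda\le H$. Also $\gamma^H\ge1/4$.

\emph{The games.} Play starts in a \emph{lobby}. At each step the lobby leads to an \emph{alert} state with probability $\rho/H$. At each step the alert state leads, with probability $\lambda$, to a uniformly random one of $n$ \emph{decision} states. Otherwise these two states stay put. A decision state leads at once to one of three payout states, with rewards $(\frac12,1)$, $(1,0)$ and $(0,0)$ per step. A payout state returns to the lobby with probability $1-\gamma$ and otherwise stays put. All other rewards are $0$, and actions matter only at decisions.

Player~2 has $B$ columns. Player~1 has one \emph{matching} row for each column, and $A$ \emph{risky} rows. A column and its matching row lead to $(\frac12,1)$, and any other profile is a \emph{miss}. A wrong matching row leads to $(0,0)$. At decision state $d$, risky row $a$ and column $b$ lead to $(1,0)$ with probability
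\[
\tfrac12+\xi\,\one\{a=a_{d,b},\ b\ne b_d\},
\]
and otherwise to $(0,0)$. The hidden columns $b_d$ and rows $a_{d,b}$ are independent and uniform. Matching on $b_d$ is a Nash equilibrium and maximizes welfare, so all these games are aligned. The times and states of the decisions are independent of the actions and the hidden parameters.

\emph{Efficient steps.} Seen from a decision, a payout has expected discounted length $h=\gamma/(1-\gamma^2)\ge H/4$. A miss thus costs at least $h/4\ge H/16$ in average value. Let $\Phi_t$ be the expected discounted number of misses from step $t$ on. At an efficient step, the welfare condition gives
\begin{equation}\label{miss}
\Phi_t\le16\rho^2 .
\end{equation}
The \emph{guess} at a decision is the most likely column $\hat b$ of $\mu^2$. It is \emph{wrong} if $\hat b\ne b_d$. A miss has probability at least $1-\mu^2(\hat b)$.

Let $u$ be the next decision after an alert step $t$, and measure player~1's value against a baseline of $h/2$ per decision. Compliance earns at most $\xi h\Phi_t$ above the baseline. Playing $a_{d,\hat b}$ at $u$ and risky rows afterwards earns at least $\xi h(\E_t[\gamma^{u-t}\one\{\text{wrong at }u\}]-\Phi_t)$ above it. At an efficient alert step, stability therefore gives
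\begin{equation}\label{wrong}
\E_t[\gamma^{u-t}\one\{\text{wrong at }u\}]\le\frac{\epsilon}{\xi h}+32\rho^2\le2^{-9}.
\end{equation}

Set $k=16\lfloor A/(2^{13}\xi^2)\rfloor$ and $D=\lfloor nBk/(2^{19}\rho)\rfloor$, and consider the first $D$ decisions. It suffices to refute $N<D/(512\lambda)$, so assume this inequality. In particular $N\le HD$. Let $\tau$ be the first time at which the number of inefficient steps exceeds $N$. Then $\Pr(\tau<\infty)\le1/16$.

\emph{There are few misses.} Let $X$ be the expected number of misses before $\tau$ among these decisions. Sum $\E_t[\gamma^{u-t}\one\{\text{miss at }u\}]$ over the lobby steps $t<\tau$ that lead to them, with $u$ the next decision. There are at most $DH/\rho$ terms in expectation. Each is at most $\E_t\gamma^{u-t}\le\rho$, and by \eqref{miss} all but $N$ are at most $16\rho^2$. The expected sum is at most $17\rho HD$.

Except with probability $2\rho$, a decision follows at least $\lceil H\rceil$ lobby steps and at most $\lceil H\rceil$ alert steps. A miss at such a decision contributes at least $H\gamma^{3H}\ge H/64$. Hence $(X-2\rho D)H/64\le17\rho HD$, and $X\le2^{11}\rho D\le nBk/256$.

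\emph{Guesses are often wrong.} Fix $i\le D$, and let $d$ be the state of the $i$th decision. It is uniform and independent of the past. By Markov's inequality, the probability that $\tau=\infty$ and $d$ has already had $Bk/16$ risky plays is at most $16X/(nBk)\le1/16$.

Condition on $d$. Watch the run until the $i$th guess is made or $d$ has had $Bk/16$ risky plays. Let $E_b$ be the event that, during the watch, column $b$ at $d$ receives $k$ risky plays or is the $i$th guess. At most $1+B/16$ of these events occur together.

Let $\Pr_b$ be the law given $b_d=b$, and let $\Pr_0$ be the law when every column at $d$ has its biased row. They differ only at the entry $(a_{d,b},b)$. The event $E_b$ is decided by the time column $b$ has $k$ risky plays. Under $\Pr_b$ the run is independent of $a_{d,b}$, so by then that entry is played at most $k/A$ times in expectation. Each play contributes $-\frac12\ln(1-4\xi^2)\le4\xi^2$ to the divergence of $\Pr_b$ from $\Pr_0$. The total is at most $4\xi^2k/A\le1/128$, and Pinsker's inequality gives $\Pr_b(E_b)\le\Pr_0(E_b)+1/16$. Averaging over $b$,
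\[
\Pr(E_{b_d})\le\tfrac1B+\tfrac1{16}+\tfrac1{16}\le\tfrac58 .
\]
So with probability at least $1-\frac58-\frac1{16}-\frac1{16}=\frac14$, the $i$th guess is wrong and $\tau=\infty$.

\emph{The contradiction.} An alert lasts at least $j=\lceil1/(8\lambda)\rceil\le H$ steps with probability at least $7/8$. Sum the left side of \eqref{wrong} over the alert steps $t<\tau$ that lead to the first $D$ decisions. Each decision contributes at least $\frac18j\gamma^j\ge1/(256\lambda)$ in expectation. By \eqref{wrong}, the expected sum is at most $D/(512\lambda)+N$. Thus $N\ge D/(512\lambda)$, contrary to the assumption.
\end{proof}

\section{Conclusion}

With public coins and disclosed draws, two players can learn to play an efficient equilibrium of any discounted Markov game along one trajectory. The bound improves that of Delayed Nash Q-learning by a factor of at least $H^2/\epsilon$, up to logarithms. For $\epsilon\le1/(H|S|^2)$, and in the range of Theorem~\ref{lower}, the sample complexity is $\tilde\Theta(KH^{7/2}/\epsilon^{5/2})$. Whether the second term of \eqref{bound} can be removed remains open. The results concern samples only: the algorithm stores its data, and we make no claim about running time. Its punishments support a Nash equilibrium and need not be credible after a deviation.

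\appendix

\section{Proof of Lemma~\ref{track}}\label{Atrack}

The samples given to a tracker can be realized as an i.i.d.\ sequence with law $P_x$. By Hoeffding's inequality and a union bound over subsets of $S$, the empirical law of $n$ samples has total variation error above $\sqrt{|S|L/n}$ with probability at most $2^{|S|}\mathrm e^{-2|S|L}\le\mathrm e^{-L}$. This settles the dense tracker.

We record two inequalities. Let $Z_k\in[0,b]$ be adapted, with conditional means $z_k$, and let $\lambda\in(0,1]$. Each of
\begin{equation}\label{mart}
(1-\lambda)\sum_{k\le n}z_k\le\sum_{k\le n}Z_k+\frac{bL}{\lambda},\qquad
\sum_{k\le n}Z_k\le2\sum_{k\le n}z_k+bL
\end{equation}
holds for all $n$ with probability at least $1-\mathrm e^{-L}$. Indeed, by convexity $\exp(\sum_k(sZ_k-(\mathrm e^s-1)z_k)/b)$ is a supermartingale. Apply the maximal inequality with $s=-\lambda$ and with $s=1$.

The empirical Bernstein inequality \cite[Theorem~1]{ams} states that, for $k$ i.i.d.\ samples in $[0,H]$ with empirical variance $\sigma^2$, the empirical mean is within $\sqrt{2\sigma^2L/k}+3HL/k$ of the true mean with probability at least $1-3\mathrm e^{-L}$. Every argument $f$ of $\mathrm{low}_k$ is fixed before its $k$ samples, so the inequality applies. By \eqref{mart}, $\sigma^2\le\frac1k\sum_i(f(y_i)-P_xf)^2\le2\Var_xf+H^2L/k$. There are at most $m$ trackers, $m^2$ calls each and $L$ arguments per call. So, with the stated probability, every argument satisfies
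\begin{equation}\label{low}
0\le P_xf-\mathrm{low}_k(f)\lesssim\min\Big\{P_xf,\ \sqrt{\Var_xf/k}+H/k\Big\}\lesssim\sqrt{HP_xf/k}.
\end{equation}
The last step uses $\Var_xf\le HP_xf$ and $\min\{a,b\}\le\sqrt{ab}$.

We have $f_n=f_{n_r}+\sum_{\ell<r}F_\ell$. For an increasing sequence all $F_\ell^-$ vanish, so $\hat f_n\le P_xf_n$. In general, $F_\ell$ is the sum of the increments $f_{i+1}-f_i$ with $n_{\ell+1}\le i<n_\ell$. These indices satisfy $i\ge n/2$ and $n-i<2^{\ell+1}$. Hence $\sum_\ell2^{-\ell}P_x|F_\ell|\le2d_n$. By \eqref{low} and Cauchy--Schwarz, the terms $F_\ell^\pm$ contribute error $\lesssim\sqrt{Hd_n}$. For the first term, $2^r>n/4$ and
\[
\Var_xf_{n_r}\le2\Var_xf_n+2HP_x|f_n-f_{n_r}|\le2\Var_xf_n+2Hnd_n .
\]
The middle bound in \eqref{low} completes the proof.

\section{Proof of Lemma~\ref{opt}}\label{Aopt}

The functions $H-\Vu^j$ and $\Vl^j$ increase, so their trackers underestimate. The first two inequalities of \eqref{super} hold initially, and hold for each proposed entry when it is computed. They persist because $\Vu^j$ decreases and $\Vl^j$ increases. Iterating the monotone contraction \eqref{shapley} gives the third. In particular no update is skipped for crossing.

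Let $\mathcal F(s)=\mathcal E(s)$ in phase~2. In phase~1 let $\mathcal F(s)$ consist of the $v\in\mathcal E(s)$ with $v^0=V^0_*(s)$. Take an equilibrium with value $v\in\mathcal F(s)$ and first mixed actions $\mu^1,\mu^2$. After any $(a,s')$ of positive probability its continuation is a Nash equilibrium, since an improvement there would be an improvement overall. For the same reason the continuation maximizes welfare if the equilibrium does. Its value $v(a,s')$ thus lies in $\mathcal F(s')$. Put
\[
q(a)=R(s,a)+\gamma\sum_{s'}P_{s,a}(s')\,v(a,s')
\]
for profiles of positive probability, and $q(a)=0$ for the others.

Then $\bar q=v$, and the left side of \eqref{ic} equals $v^i$. Player $i$ could play $b$ and then guarantee $V^i_*$. So \eqref{ic} holds with $Q^i_*$, and hence with $\Ql^i$. The phase~1 constraint holds because $V^0_*\ge\Vl^0$.

We show by induction on the cuts that all these points $q(a)$ stay in their polygons. If they have so far, every $v'\in\mathcal F(s')$ rounds down into $W(s')$, and so $\theta\cdot v'\le h_\theta(s')+\eta$. The function $H-h_\theta$ increases, so the next call gives $\hat h_\theta\ge P_xh_\theta\ge0$. Therefore $\theta\cdot q(a)\le\theta\cdot R(x)+\gamma\hat h_\theta+\eta$, and $q(a)$ survives. In an aligned game all sets $\mathcal F(s)$ of phase~1 are nonempty, so no menu becomes empty.

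\section{Proof of Lemma~\ref{drill}}\label{Adrill}

Fix $j$ and drop it from the notation. Number the steps of its drills by $k$, and consider the first $n\le m^2$ of them, during which the run is sound. Step $k$ plays $x_k$ and reaches $y_k$. Subscript $k$ marks a table before that step's update, and $P_k=P_{x_k}$. Put $U_k=\Vu_k-\Vl_k$ and $g_k=(\Qu_k-\Ql_k)(x_k)$. Then $g_k=b_k+\gamma P_kU_k$, where
\[
b_k=\big[\Qu_k(x_k)-R(x_k)-\gamma P_k\Vu_k\big]+\big[R(x_k)+\gamma P_k\Vl_k-\Ql_k(x_k)\big].
\]
Both brackets are nonnegative by \eqref{super}. Let $\Sigma$ be the total size of the drills begun, so there are at most $\Sigma/\epsilon$ of them. Define
\[
X=KH^2+\sum_kb_k,\qquad \Gamma=\sum_kP_kU_k,\qquad Y=\sum_k\Var_{x_k}\Vu_k .
\]
If the drill continues after step $k$, its action rule gives, conditionally on the history through $y_k$,
\begin{equation}\label{rule}
\E\,\Qu_{k+1}(x_{k+1})\ge\Vu_{k+1}(y_k),\qquad \E\,\Ql_{k+1}(x_{k+1})\le\Vl_{k+1}(y_k).
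\end{equation}
We use \eqref{mart} three times for each $j$, with total failure probability at most $9\mathrm e^{-L}\le\delta/8$.

\emph{Sizes and lengths.} Let $Z_k=U_k(y_k)$ if the drill ends at step $k$, and $Z_k=U_k(y_k)-U_{k+1}(y_k)+g_{k+1}$ otherwise. Then $Z_k\in[0,2H]$. By \eqref{rule}, its mean given the history through $x_k$ is at least $P_kU_k$. The decreases of $U$ total at most $|S|H$, and a drill ends with $U_{k+1}(y_k)\le\epsilon/2$. The first steps of drills, whose $g_k$ total $\Sigma$, never appear as $g_{k+1}$. Hence
\[
\sum_kZ_k\le|S|H+\Big(\sum_kg_k-\Sigma+H\Big)+\frac\Sigma2 .
\]
Substitute $\sum_kg_k=\sum_kb_k+\gamma\Gamma$, and apply the first inequality of \eqref{mart} with $\lambda=1/(2H)$. This gives
\begin{equation}\label{sizes}
\Gamma/H+\Sigma\lesssim X .
\end{equation}
A step that does not end its drill has $U_k(y_k)>\epsilon/2$. The second inequality of \eqref{mart} then gives $n\lesssim(\Sigma+\Gamma+H)/\epsilon\lesssim HX/\epsilon$.

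\emph{Variances.} This is a total variance argument, as in \cite{lh}. Let $Z'_k=\Vu_k(y_k)^2$ if the drill ends, and $Z'_k=\Vu_k(y_k)^2-\Vu_{k+1}(y_k)^2+\Qu_{k+1}(x_{k+1})^2$ otherwise. Then $Z'_k\in[0,2H^2]$. By \eqref{rule} and Jensen's inequality, its conditional mean is at least $P_k\Vu_k^2$. Applying \eqref{mart} with $\lambda=1/H$,
\[
\sum_kP_k\Vu_k^2\le\sum_k\Qu_k(x_k)^2+(|S|+\Sigma/\epsilon+1)H^2+2Hn+2H^3L .
\]
Since $\Qu_k(x_k)\le P_k\Vu_k+1+b_k$, we have $\Qu_k(x_k)^2-(P_k\Vu_k)^2\le2H(1+b_k)$. With $\epsilon\le H$ it follows that $Y\lesssim H^2X/\epsilon$. Also $\sum_k\Var_{x_k}\Vl_k\le2Y+2H\Gamma$.

\emph{Tracker errors.} Consider one tracker with calls $f_1\le\dots\le f_N$, and put $\Delta_i=P_x(f_{i+1}-f_i)$. Its bracket in $b_k$ is at most $H$ at the first visit and at most $e_i+\Delta_i$ at visit $i+1$. We have $\sum_i\Delta_i\le H$ and
\[
\sum_{l\le N}l\,d_l\lesssim\sum_{i<N}i\Delta_i=\sum_{i\le N}P_x(f_N-f_i).
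\]
The tables are monotone and never cross, so $f_N-f_i$ is at most the function $U$ at call $i$. Lemma~\ref{track} and Cauchy--Schwarz give
\[
\sum_{i\le N}e_i\lesssim H+\Big(\sum_i\Var_xf_i+H\sum_iP_x(f_N-f_i)\Big)^{1/2}.
\]
Summing over the $2K$ trackers and using Cauchy--Schwarz again,
\[
X\lesssim KH^2+\sqrt{K(Y+H\Gamma)}\lesssim KH^2+\sqrt{KH^2(1+1/\epsilon)X}.
\]
Thus $X\lesssim KH^2(1+1/\epsilon)$. The lemma follows from \eqref{sizes} and the bound on $n$. That bound is $\lesssim K\kappa^2$, which is below $m$ for large $c$, so $n$ never reaches $m^2$.

\section{Proof of Lemma~\ref{target}}\label{Atarget}

The function $\psi$ is concave and $1$-Lipschitz, and $-|z|\le\psi(z)\le H-|z|$. By definition $p(z)$ lies weakly below a point of $\operatorname{conv}W$. That point is nonnegative, so the positive part of $p(z)$ lies below it too. For $w\in W$ and $z=(w^1-w^2)/2$ we have $p(z)\ge w$. Hence $\max_z\theta\cdot p(z)=h_\theta$.

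A log-concave density $\varrho$ on the line with mean $\bar z$ satisfies $\max\varrho\le\mathrm e\,\varrho(\bar z)$ \cite{frad}. Our density is log-concave, so $\theta\cdot\omega_\theta\ge\theta\cdot p(\bar z)\ge h_\theta-\eta$. Moreover, between $z$ and $\bar z$ the density is at least $\min\{\varrho(z),\varrho(\bar z)\}\ge\varrho(z)/\mathrm e$. Therefore
\begin{equation}\label{lc}
|z-\bar z|\,\varrho(z)\le\mathrm e .
\end{equation}

Let $W'\subseteq W$ be the next menu, with $k$ fewer points. Both menus contain $0$. From any point of $W$, the walk $w\mapsto(w-(\eta,\eta))_+$ visits distinct points of $W$ until it reaches $0$, so it enters $W'$ within $k$ moves. Hence $0\le h_\theta-h'_\theta\le k\eta$ and $0\le\psi-\psi'\le k\eta$.

Interpolate linearly from $\psi$ to $\psi'$. The density stays log-concave, and the derivative of its mean is $\eta^{-1}\int(z-\bar z)(\psi'-\psi)\varrho\,dz$. By \eqref{lc}, $|\bar z-\bar z'|\le(\mathrm e/\eta)\int(\psi-\psi')\,dz$. For every $\theta$ it follows that
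\[
\|\omega_\theta-\omega'_\theta\|_\infty\le k\eta+\frac{2\mathrm e}{\eta}\int(\psi-\psi')\,dz .
\]
Along the sequence, the numbers $k$ total at most $(\kappa+1)^2$ and the integrals total at most $H^2$. The sum is at most $(4+2\mathrm e)H\kappa\le10H\kappa$.

\section{Proof of Lemma~\ref{promise}}\label{Apromise}

Fix a phase and a profile $x$, and consider a regular visit to $x$ after the first. Let $e$ be the largest error of its trackers at their latest call. Let $\Delta$ be the $P_x$-mean of the largest change in a tracked function since that call.

Put $r_\theta=q(a)-R(x)-\gamma\hat\omega_\theta\in[-H,H]^2$. The point $q(a)$ satisfies the latest cut, so Lemma~\ref{target} gives
\[
\theta\cdot r_\theta\le\gamma(\hat h_\theta-\theta\cdot\hat\omega_\theta)+\eta\le2e+2\eta .
\]
Every probability vector $\theta'$ is within $\ell_1$-distance $1/\kappa$ of some $\theta\in\Theta$, and then $\theta'\cdot r_\theta\le2e+3\eta$. By the minimax theorem, the minimum in line~\ref{mix} is at most $2e+3\eta$. For the current targets we obtain
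\[
q^i(a)\le R^i(x)+\gamma\sum_\theta\nu_\theta P_x\omega^i_\theta+6\eta+3(e-\eta)_++\Delta .
\]
The law $\nu$ does not depend on $s'$, so the point drawn in line~\ref{draw} has conditional mean at least $\sum_\theta\nu_\theta P_x\omega_\theta$. Since also $q^i(a)\le H$, inequality \eqref{keep} holds when $c_t$ is the sum of three terms:
\begin{enumerate}
\item $\min\{H,\ 3(e-\eta)_++\Delta\}$, or $H$ at a first visit;
\item the largest decrease of a coordinate of $w$ in line~\ref{repair};
\item $H$ if the phase changes in this step.
\end{enumerate}

The third term occurs at most once. By the walk argument of Appendix~\ref{Atarget}, the second is at most $\eta$ times the number of points deleted in the step. It totals $\mathcal O(|S|H\kappa)$.

It remains to sum the first term. The menus take at most $|S|(\kappa+1)^2+1\le m$ values in a phase, so line~\ref{skip} allows at most $m^2$ calls at $x$. Let $e_n$ be the largest error at call $n$, and let $\Delta_n$ be the value of $\Delta$ at the visit that makes call $n+1$. Lemma~\ref{target} gives $\sum_n\Delta_n\le10H\kappa$. For delayed trackers, Lemma~\ref{track} gives
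\[
e_n^2\lesssim\frac{H^2}{n}+H\sum_{i<n}\frac{\Delta_i}{n-i},
\]
and for dense trackers it gives $e_n^2\lesssim H^2|S|/n$. By the choice of tracker, $\sum_ne_n^2\lesssim H^2\min\{|S|,\kappa\}$.

At a visit with no call, the last $m$ calls used the current menus. Then $\Delta=0$, and the same bounds give $e^2\lesssim H^2\kappa/m$. So $e\le\eta$ for large $c$, and the first term vanishes. Since $(e-\eta)_+\le e^2/\eta$, the other visits contribute at most
\[
H+\sum_n\big(3e_n^2/\eta+\Delta_n\big)\lesssim H\kappa\min\{|S|,\kappa\}.
\]
Summing over the $K$ profiles and the two phases completes the proof.

\end{document}
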